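\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ot}[1]{^{\otimes #1}}
\title{The loss barrier between permuted minima of ReLU networks:
permutation points are optimal in wide layers,\\ and parity decides in narrow ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relabeling the $n$ hidden neurons of a network turns one global minimum into $n!$ copies. These copies can be joined through permutation points, where two neurons coincide, but it was not known whether a lower route exists. We determine the limiting height of the lowest route, for every permutation, in a ReLU network with one hidden layer that learns a random teacher with unit output weights from Gaussian inputs in dimension $d$. The width is $n=d^{\alpha+o(1)}$, where $\alpha>0$ is not an odd integer, and the student weights are unconstrained. The least loss of a network with one neuron removed converges to $\Delta(\alpha)$, the energy of the ReLU function in Hermite degrees above $\alpha+1$. For $\alpha>1$, every nontrivial permutation has barrier $\Delta(\alpha)$, so merging two neurons is optimal. For $\alpha<1$, this holds only for odd permutations. Even permutations have barrier $0.3084\ldots\times\Delta(\alpha)$, attained by rotating neurons around each other. Between the two levels, the $n!$ minima form exactly two valleys. For orthonormal teachers and an affine bypass we obtain exact values at finite size, and for odd permutations these hold for general activation functions.
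\end{abstract}

\section{Introduction}

A hidden layer of $n$ neurons can be labeled in $n!$ ways, and each labeling of a global minimum is again a global minimum. Brea, Simsek, Illing and Gerstner \cite{Brea19} showed how to travel between these copies. One first merges two neurons at a `permutation point'. This frees a neuron, and with a free neuron every permutation of the layer can be carried out at constant loss. The resulting picture is that all $n!$ minima become connected at one level, the cost of giving up one neuron.

A construction of paths only bounds the barrier from above. As soon as the input has two dimensions, neurons can pass each other without meeting. The other neurons can move collectively to hide the exchange, and output weights can grow without bound and cancel. We ask whether any of this helps: how high is the lowest pass between a minimum and its permuted copy, and does it lie at the level of the permutation points?

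We answer both questions in the standard teacher-student model with ReLU neurons. The picture of \cite{Brea19} is correct when the layer is much wider than the input. When the layer is much narrower, it is correct for exactly half of the permutations.

Our contributions are the following.
(i) The limiting barrier for every permutation and all polynomial widths outside a discrete set of exponents. It falls in explicit steps as the width grows.
(ii) A proof that no path improves on merging neurons in wide layers.
(iii) A lower path for even permutations in narrow layers, and a proof that it is optimal.
(iv) Exact barriers at finite size for orthonormal teachers.
(v) The optimal cost of removing $K$ neurons, which is the floor for permutation points of order $K$.

\section{Related Work}

\paragraph{Critical points created by symmetry.}
Duplicating a neuron embeds the critical points of a small network in a larger one \cite{Fukumizu00}. The resulting plateaus have been counted \cite{Brea19,Simsek21} and their points classified \cite{Ding26}. Next to them run channels along which output weights diverge \cite{Martinelli25}, so a bound on the barrier should not assume bounded weights. For orthogonal teachers \cite{Saad95}, families of local minima and saddles are known \cite{Safran18,Arjevani21}, and the best students with too few neurons are studied in \cite{Simsek23}. These results do not tell which critical point is the pass between two minima.

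\paragraph{Barriers between minima.}
Low-loss paths were found numerically in \cite{Draxler18,Garipov18}, and upper bounds on their height are proved in \cite{Freeman17,Kuditipudi19,Baturin26}. In the other direction, there are examples with disconnected sublevel sets \cite{Venturi19,Kuditipudi19,Nguyen21}. The sign of a determinant separates minima in \cite{Nguyen21} and, for linear networks, in \cite{Zhao25}. The observation that exchanging two points forces a determinant through zero is familiar from Mairhuber's theorem \cite{Mairhuber56}. We use it for odd permutations in narrow layers. It gives no information on even permutations.

\paragraph{Networks as tensor decompositions.}
For Gaussian inputs the loss is a sum of tensor approximation errors \cite{Ge18}. A linearized network fits polynomials of degree $k$ once $n\gg d^{k-1}$ \cite{Ghorbani21}, and our upper bound uses this mechanism. Robust uniqueness theorems for tensor decompositions, such as \cite{Bhaskara14}, assume bounded weights and a small error. Neither assumption is available at the top of a barrier.

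To our knowledge, the barrier between permuted minima of a ReLU teacher-student network has not been determined before, even to leading order. The main new ingredients are three inequalities whose constants do not depend on width or dimension (Lemmas 2--4). One of them involves the relative gain array, which was introduced in control theory to pair inputs with outputs \cite{Bristol66}.

\section{Preliminaries}

The student is $f(x;\theta)=\sum_{i=1}^n a_i\,g(w_i\cdot x)$, with $g(z)=\max(z,0)$, $a_i\in\R$ and $w_i\in\R^d$. The teacher $\theta^*$ has output weights $1$ and unit input vectors $v_1,\dots,v_n$. For $x\sim N(0,I_d)$, the loss is
\[
L(\theta)=\E\big(f(x;\theta)-f(x;\theta^*)\big)^2 .
\]
For a permutation $\sigma$, let $\sigma\theta$ be the relabeled network. The \emph{barrier} of $\sigma$ is
\[
B(\sigma)=\inf\Big\{\max_{t\in[0,1]}L(\gamma(t)):\ \gamma\text{ continuous},\ \gamma(0)=\theta^*,\ \gamma(1)=\sigma\theta^*\Big\}.
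\]
Relabeling and concatenating paths gives $B(\sigma\tau)\le\max(B(\sigma),B(\tau))$. Since $d\ge2$, a small perturbation lets us assume that no $w_i$ vanishes along a path. We write $L_K$ for the infimum of the loss over students with $n-K$ neurons. A permutation point of order $K$ \cite{Brea19} computes the function of such a student, so its loss is at least $L_K$.

Expand $g=\sum_k\mu_kh_k$ in orthonormal Hermite polynomials and put $\lambda_k=\mu_k^2$. For unit vectors with $u\cdot v=t$,
\[
\E\,g(u\cdot x)g(v\cdot x)=\sum_k\lambda_kt^k=\frac t4+\frac{\sqrt{1-t^2}+t\arcsin t}{2\pi}.
\]
Thus $\lambda_k>0$ exactly when $k=1$ or $k$ is even, and $\sum_kk\lambda_k<\infty$. With $c_i=a_i|w_i|$ and $u_i=w_i/|w_i|$ (any unit vector if $w_i=0$),
\begin{equation}\label{eq:loss}
L(\theta)=\sum_k\lambda_k|E_k|^2,\qquad E_k=\sum_ic_iu_i\ot k-\sum_jv_j\ot k .
\end{equation}
Here $|\cdot|$ is the Euclidean norm of a tensor, and $\|\cdot\|$ will be the operator norm. We write $E(p)$ for the contraction of a tensor $E$ with a tensor $p$ of lower order. For orthonormal tensors $p_1,p_2,\dots$ of the same order, Bessel's inequality gives
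\begin{equation}\label{eq:bessel}
\sum_m|E(p_m)|^2\le|E|^2 .
\end{equation}

Our results are expressed through
\[
\Delta(\alpha)=\sum_{k>\alpha+1}\lambda_k,\qquad \Delta_0=\sum_{k\ge2}\lambda_k,\qquad
\psi(y)=\frac1{\Delta_0}\sum_{k\ge2}\lambda_ky^{k/2},\qquad S(z)=\psi(z)+\psi(1-z),
\]
and the two numbers
\[
S_*=S(\tfrac12)=\frac{\sqrt2\,(4+\pi)-8}{2(\pi-2)}=0.9196\ldots,\qquad \varrho=2-2S_*^2=0.3084\ldots
\]
The function $S$ is a power series in $(1-2z)^2$ with nonnegative coefficients, and $S(0)=1$. The same holds for $S^2$. Hence, for $z\in[0,1]$,
\begin{equation}\label{eq:S}
S(z)\ge S_*,\qquad 1-S(z)^2\ge2\varrho\,z(1-z).
\end{equation}

A \emph{random teacher} has independent $v_j$, uniform on the unit sphere. We let $d\to\infty$ with $\log n/\log d\to\alpha$, where $\alpha>0$ is not an odd integer. Let $G=(v_j\cdot v_l)$ and $\varepsilon=\max_{j\ne l}|v_j\cdot v_l|$. Standard concentration bounds \cite{Vershynin12} give
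\begin{equation}\label{eq:random}
\varepsilon\le d^{-1/2+o(1)},\qquad\text{and}\qquad\|G-I\|=o(1)\ \text{ if }\alpha<1 .
\end{equation}
These and all later asymptotic statements hold with probability tending to one, uniformly in the student and in $\sigma$.

Two elementary estimates will be needed. First, different teacher neurons have correlations $O(\varepsilon)$. For any $N\to\infty$ of them we therefore have, in $L^2(x)$,
\begin{equation}\label{eq:avg}
\frac1N\sum_jg(v_j\cdot x)\to\frac1{\sqrt{2\pi}},\qquad\frac1N\sum_j\one\{v_j\cdot x>0\}\to\frac12 .
\end{equation}
The second average is bounded, so it also converges in $L^4$. Second,
\begin{equation}\label{eq:taylor}
\big|g((v+\delta)\cdot x)-g(v\cdot x)-\one\{v\cdot x>0\}\,\delta\cdot x\big|\le|\delta\cdot x|\,\one\{|v\cdot x|\le|\delta\cdot x|\}.
\end{equation}
For a unit vector $v$ and $|\delta|\le\frac12$, the right side has $L^2$ norm $O(|\delta|^{3/2})$, as one sees by conditioning on the part of $x$ orthogonal to $v$.

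\section{Main results}

\subsection{The height of the barrier}

{\bf Theorem 1.} For a random teacher, the following limits hold in probability, uniformly in $\sigma\ne\mathrm{id}$.

(i) If $\alpha>1$, then $B(\sigma)\to\Delta(\alpha)$.

(ii) If $\alpha<1$, then $B(\sigma)\to\Delta(\alpha)$ for odd $\sigma$, and $B(\sigma)\to\varrho\,\Delta(\alpha)$ for even $\sigma$.

(iii) In both cases, $L_K\to K\Delta(\alpha)$ for every fixed $K\ge1$.

The first steps are listed below. For large $\alpha$, the value $\Delta(\alpha)$ is of order $\alpha^{-3/2}$.

\begin{center}
\begin{tabular}{llll}
\toprule
width exponent & limit of $L_1$ & odd $\sigma$ & even $\sigma\neq\mathrm{id}$\\
\midrule
$0<\alpha<1$ & $1/4-1/(2\pi)$ & $0.0908$ & $0.0280$\\
$1<\alpha<3$ & $1/4-3/(4\pi)$ & $0.0113$ & $0.0113$\\
$3<\alpha<5$ & $1/4-37/(48\pi)$ & $0.0046$ & $0.0046$\\
\bottomrule
\end{tabular}
\end{center}

For orthonormal teachers no limit is needed, provided the student has a \emph{bypass}, that is, a trainable affine function added to its output. The bypass is zero at $\theta^*$.

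{\bf Theorem 2.} Let $2\le n\le d$, let the $v_j$ be orthonormal, and let the student have a bypass. Allow any continuous activation $g$ of polynomial growth, with squared Hermite coefficients $\lambda_k$, and any nonzero teacher output weights $a_j^*$. Put $a_{\min}=\min_j|a_j^*|$.

(i) For odd $\sigma$, $B(\sigma)=L_1=a_{\min}^2\sum_{k\ge2}\lambda_k$.

(ii) For every $\sigma\ne\mathrm{id}$, $a_{\min}^2\sum_{k\ge4}\lambda_k\le B(\sigma)\le L_1$.

(iii) For ReLU with all $a_j^*=1$, and even $\sigma\ne\mathrm{id}$, $B(\sigma)=\varrho L_1$.

Theorem 1 is the combination of Propositions 1--4 below. Theorem 2 is proved in Section~\ref{sec:gain}. The four lemmas are proved in the appendices.

\subsection{Two constructions of low-loss permutation paths}

The first construction turns off a neuron while the others take over the low Hermite degrees of its output.

{\bf Lemma 1.} For a random teacher and fixed $K$, there is a path from $\theta^*$ to a network with $a_1=\dots=a_K=0$ along which $L\le K\Delta(\alpha)+o(1)$.

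The second construction exchanges three neurons in a ring and keeps all of them active. Ring exchanges play a similar role for atoms in a solid \cite{Thouless65}.

{\bf Proposition 1.} For a random teacher, (i) $B(\sigma)\le\Delta(\alpha)+o(1)$ for all $\sigma$, and (ii) $B(\sigma)\le\varrho\Delta_0+o(1)$ for even $\sigma$.

{\bf Proof.} (i) Follow the path of Lemma 1 with $K=1$ to its endpoint $\theta'$, and then use the equal-loss valley of \cite{Brea19}. The silent neuron copies the input vector of another neuron and gradually takes over its output weight. The neuron that is now silent moves to the old position of the first. Such exchanges lead from $\theta'$ to every $\sigma\theta'$ without changing the network function. The relabeled path of Lemma 1 leads back to $\sigma\theta^*$.

(ii) Three-cycles generate the even permutations, so it suffices to treat one, say on neurons $1,2,3$. A \emph{quarter turn} of two neurons with input vectors $(p,q)$ is the path
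\[
(p\cos\phi+q\sin\phi,\ q\cos\phi-p\sin\phi),\qquad0\le\phi\le\pi/2,
\]
with both output weights equal to $S(\sin^2\phi)$. Two quarter turns give
\[
(v_1,v_2,v_3)\to(v_2,-v_1,v_3)\to(v_2,v_3,v_1).
\]
The degrees $k\ge2$ that occur in \eqref{eq:loss} are even, so they do not see the sign of an input vector. If $v_1,v_2,v_3$ are orthonormal, these degrees contribute
\[
\Delta_0\,(2-4S^2+2S^2)\le\varrho\Delta_0,\qquad S=S(\sin^2\phi).
\]
For a random teacher this changes by $o(1)$, by continuity in the three inner products.

The remaining error is an affine function $b_0+b\cdot x$. Its coefficients are bounded, continuous along the path, and zero at both ends. Give the other $N=n-3$ neurons the weights $a_j=1-\sqrt{2\pi}\,b_0/N$ and $w_j=v_j-2b/N$. The remainders in \eqref{eq:taylor} add up to $O(N^{-1/2})$. By \eqref{eq:avg}, the output of these neurons therefore changes by $-b_0-b\cdot x+o(1)$ in $L^2$, which cancels the affine error. (q.e.d.)

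\subsection{Characterization of the barrier in narrow layers}

The next inequality shows that the middle of a quarter turn is a lowest point of a hypersurface that every permutation path must cross.

{\bf Lemma 2.} Let $e_1,\dots,e_n\in\R^d$ be orthonormal, let $u_1,\dots,u_n$ be unit vectors, and put $z_i=1-(u_i\cdot e_i)^2$. If $\sum_iz_i=1$, then for all real $c_i$,
\[
\sum_{k\ge2}\lambda_k\Big|\sum_ic_iu_i\ot k-\sum_je_j\ot k\Big|^2\ge\varrho\Delta_0 .
\]

{\bf Proposition 2.} Let $\alpha<1$, so that $\Delta(\alpha)=\Delta_0$. Then (i) $B(\sigma)\ge\Delta_0-o(1)$ for odd $\sigma$, and (ii) $B(\sigma)\ge\varrho\Delta_0-o(1)$ for all $\sigma\ne\mathrm{id}$.

{\bf Proof.} (i) Along a path to an odd copy, $\det(w_i\cdot v_j)$ changes sign. Where it vanishes, some unit vector $\nu$ in the span of the $v_j$ is orthogonal to all $w_i$. The Gram matrix of the tensors $v_j\ot{(k-1)}$ is an entrywise power of $G$. By Schur's product theorem its least eigenvalue is at least $\lambda_{\min}(G)$. For every $k\ge2$ we obtain
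\begin{equation}\label{eq:blind}
|E_k(\nu)|^2=\Big|\sum_j(v_j\cdot\nu)\,v_j\ot{(k-1)}\Big|^2\ge\lambda_{\min}(G)^2=1-o(1).
\end{equation}
Now use \eqref{eq:bessel} and \eqref{eq:loss}.

(ii) Let $A$ equal $(\sum_jv_jv_j^\top)^{-1/2}$ on the span of the $v_j$ and the identity on its orthogonal complement. Then $\|A-I\|=o(1)$, and the vectors $e_j=Av_j$ are orthonormal. Write $Au_i=b_i\hat u_i$ with $b_i>0$ and $|\hat u_i|=1$, and put $z_i=1-(\hat u_i\cdot e_i)^2$. Along a path, $\sum_iz_i$ goes from $0$ to at least $2$. Consider a point where it equals $1$. We may assume $L\le\varrho\Delta_0$ there.

The quadratic form $A^{-2}-I$ has norm $o(1)$ and vanishes at $\pm e_i$. Evaluating it at $\hat u_i$ gives $|b_i-1|=o(1)\sqrt{z_i}$. Put
\[
\hat E_k=\sum_ic_i\hat u_i\ot k-\sum_je_j\ot k=A\ot kE_k+\sum_ic_i(1-b_i^k)\,\hat u_i\ot k .
\]
Since $|E_2|^2\le\varrho\Delta_0/\lambda_2<0.36$, we have $|A\ot2E_2|<1$. So $\sum_ic_ib_i^2\hat u_i\hat u_i^\top$ is positive definite on an $n$-dimensional space and has norm at most $2$. This forces $0<c_i\le2+o(1)$ for all $i$.

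The Gram matrix of the $\hat u_i$ has norm at most $(1+\sqrt2)^2$, because $\sum_i\operatorname{dist}(\hat u_i,\pm e_i)^2\le2$. The same bound holds for its entrywise powers. Hence the last sum in the display is $o(1)$, and $|\hat E_k|\le|E_k|+o(1)$ for each fixed even $k$.

To control large even $k$, expand
\[
|\hat E_k|^2=\sum_i(c_i-1)^2+2\sum_ic_i\Big(1-\sum_j(\hat u_i\cdot e_j)^k\Big)+\sum_{i\ne l}c_ic_l(\hat u_i\cdot\hat u_l)^k .
\]
All three terms are nonnegative. The first and third together are at most $|\hat E_2|^2$, and the second is at most $k\sum_ic_iz_i$. So $|\hat E_k|^2=O(k)$. As $\sum_kk\lambda_k<\infty$, it follows that $\sum_{k\ge2}\lambda_k|\hat E_k|^2\le L+o(1)$. Lemma 2 completes the proof. (q.e.d.)

\subsection{A conserved matching between student and teacher neurons}\label{sec:gain}

The ring exchange is cheap because rotations preserve the tensor of degree two. In degrees four and higher there is an obstruction to every permutation. The \emph{relative gains} of an invertible matrix $W$ are the numbers $W_{ij}(W^{-1})_{ji}$. For a permutation matrix they equal its entries.

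{\bf Lemma 3.} Let $W$ be an $m\times m$ matrix with rows $w_i$, let $e_j$ be the standard basis of $\R^m$, and let
\[
E=\sum_ic_iw_i\ot k-\sum_jb_je_j\ot k,\qquad c_i\in\R,\quad|b_j|\ge1 .
\]

(i) If $k\ge2$ and the rows with $c_i\ne0$ span a space of dimension at most $m-K$, then $|E|^2\ge K$.

(ii) If $k\ge4$, $W$ is invertible, and some relative gain equals $\frac12$, then $|E|\ge1$.

Consequently, as long as $|E|<1$ in some degree $k\ge4$, the set of pairs $(i,j)$ with relative gain above $\frac12$ cannot change under a continuous motion of $W$.

{\bf Proof of Theorem 2.} Along any path, the bypass can cancel degrees $0$ and $1$. Turning off the weakest neuron then costs $a_{\min}^2\sum_{k\ge2}\lambda_k$, and the valley gives every permutation at that loss. This proves the upper bounds in (i) and, once $L_1$ is identified, in (ii).

For any activation, the degree-$k$ part of the loss, $k\geq 1$, has the form
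\[
\Big|\sum_ic_{ik}w_i\ot k-\mu_k\sum_ja_j^*v_j\ot k\Big|^2
\]
for some real $c_{ik}$. Project onto the span of the $v_j$ and apply Lemma 3 to $W=(w_i\cdot v_j)$, after dividing by $\mu_ka_{\min}$ when $\mu_k\neq0$. Part (i) of the lemma gives the lower bound on $L_1$. It also gives the lower bound for odd $\sigma$, since $\det W$ changes sign. On a path to any $\sigma\ne\mathrm{id}$, either $W$ becomes singular or a diagonal relative gain passes from $1$ to $0$. This proves (ii). Statement (iii) follows from the quarter turns in Proposition 1 and from Lemma 2. (q.e.d.)

\subsection{Characterization of the barrier in wide layers}

For $n\gg d$ the teacher vectors are linearly dependent, and Lemma 3 does not apply directly. We first use two high degrees to show that a student of bounded loss has only boundedly many misplaced neurons. We then apply Lemma 3 to those neurons alone.

{\bf Lemma 4.} Let $e_1,\dots,e_n$ be orthonormal vectors and $U_1,\dots,U_n$ unit vectors in a Euclidean space, and let $c_i\in\R$. Suppose that $|\sum_ic_iU_i\ot r-\sum_je_j\ot r|\le C_0$ for $r=2$ and $r=4$. Then there is a permutation $\tau$ with
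\[
\sum_i\min\big\{1,\ 1-(U_i\cdot e_{\tau(i)})^2+(c_i-1)^2\big\}\le C,
\]
where $C$ depends only on $C_0$.

{\bf Proposition 3.} If $\alpha>1$, then $B(\sigma)\ge\Delta(\alpha)-o(1)$ for all $\sigma\ne\mathrm{id}$.

{\bf Proof.} The first two steps concern all students with $L\le K$, for a fixed $K\ge1$.

\emph{Step 1: few neurons are misplaced.} Fix an integer $p>4\alpha$, so that $n^2\varepsilon^p=o(1)$. The Gram matrix of the tensors $v_j\ot p$ is within $n\varepsilon^p$ of the identity in operator norm. Symmetric orthogonalization gives orthonormal $e_j$ with $\sum_j|v_j\ot p-e_j|\le n^2\varepsilon^p$. The errors $E_{2p}$ and $E_{4p}$ are bounded, since $\lambda_{2p},\lambda_{4p}>0$. So Lemma 4 applies with $U_i=u_i\ot p$. Define $D_{ij}\ge0$ by
\[
D_{ij}^2=1-(u_i\cdot v_j)^2+(c_i-1)^2 .
\]
Using $(u_i\cdot v_j)^2\ge(u_i\cdot v_j)^{2p}$, we obtain a permutation $\tau$ with
\begin{equation}\label{eq:local}
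\sum_i\min\{1,D_{i\tau(i)}^2\}<M,\qquad M=M(\alpha,K).
\end{equation}

\emph{Step 2: the other neurons cannot help in degrees above $\alpha+1$.} Fix $\zeta\in(0,\frac13)$. Choose a finite set $\mathcal K$ of even degrees $k>\alpha+1$ with $\sum_{k\in\mathcal K}\lambda_k\ge(1-\zeta)\Delta(\alpha)$. All these degrees are at least $4$. Let $\eta\in(0,\frac12)$ be small in terms of $M$, $\mathcal K$ and $\zeta$, and put $R=\lceil M/\eta^2\rceil$.

A partial matching $\mathcal M$ between student neurons $i$ and teacher neurons $j$ is \emph{admissible} if it has at least $n-2R$ pairs, each pair has $D_{ij}<\eta$, and $\sum_{\mathcal M}D_{ij}^2<M$. It is \emph{large} if it has at least $n-R$ pairs. By \eqref{eq:local}, a large admissible matching exists.

For admissible $\mathcal M$, let $I$ and $J$ be the unmatched student and teacher neurons. Let $A x=(v_j\cdot x)_{j\in J}$, and let $e_j$ now denote the standard basis of $\R^J$. Then $\|A\|\le1+o(1)$, and $Av_j=e_j+o(1)$ for $j\in J$. Define
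\[
W^{\mathcal M}=(u_i\cdot v_j)_{i\in I,\,j\in J},\qquad E_k^{\mathcal M}=\sum_{i\in I}c_i(Au_i)\ot k-\sum_{j\in J}e_j\ot k .
\]
For a matched pair we have $|Av_j|\le\sqrt{2R}\,\varepsilon$, $\operatorname{dist}(u_i,\pm v_j)\le\sqrt2D_{ij}$ and $|c_i-1|\le D_{ij}$. Hence, with $C_k$ depending only on $k$,
\[
\big|c_i(Au_i)\ot k-(Av_j)\ot k\big|\le C_k\big(D_{ij}(\sqrt{2R}\,\varepsilon)^{k-1}+D_{ij}^k\big).
\]
By Cauchy--Schwarz, the sum over $\mathcal M$ is at most
\[
C_k\sqrt{nM}\,(\sqrt{2R}\,\varepsilon)^{k-1}+C_kM\eta^{k-2}.
\]
The first term is $o(1)$ by \eqref{eq:random}, because $k-1>\alpha$. The second is at most $\zeta/2$ for small $\eta$. Comparing $E_k^{\mathcal M}$ with $A\ot kE_k$, we conclude that for large $d$
\begin{equation}\label{eq:core}
|E_k^{\mathcal M}|\le|E_k|+\zeta\qquad\text{for all }k\in\mathcal K\text{ and all admissible }\mathcal M .
\end{equation}

\emph{Step 3: an invariant.} Let $\Omega$ be the set of students with all $w_i\ne0$ and
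\[
L<(1-3\zeta)^2(1-\zeta)\Delta(\alpha).
\]
At each point of $\Omega$, some $k\in\mathcal K$ has $|E_k|<1-3\zeta$. Then $|E_k^{\mathcal M}|<1-2\zeta$ for every admissible $\mathcal M$. By Lemma 3, $W^{\mathcal M}$ is invertible and has no relative gain $\frac12$. Let $\overline{\mathcal M}$ consist of $\mathcal M$ together with the pairs in $I\times J$ whose relative gain exceeds $\frac12$.

We claim that deleting one pair $(i,j)$ from $\mathcal M$ does not change $\overline{\mathcal M}$, provided the smaller matching $\mathcal M'$ is admissible. Row $i$ of $W^{\mathcal M'}$ lies within $3\eta$ of $\pm e_j$. Move it there along a segment. This changes $E_k^{\mathcal M'}$ by at most $C_k\eta\le\zeta$. By Lemma 3, the matrix stays invertible and no relative gain crosses $\frac12$. At the end, the matrix is block triangular with diagonal blocks $W^{\mathcal M}$ and $\pm1$. Its relative gains are those of $W^{\mathcal M}$, a $1$ at $(i,j)$, and zeros elsewhere. This proves the claim.

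A student neuron has $D_{ij}<\eta$ for at most one $j$, since $\eta<\frac12$ and $\varepsilon=o(1)$. Two large admissible matchings therefore share at least $n-2R$ pairs. Deleting pairs one at a time down to their intersection shows that they have the same $\overline{\mathcal M}$. So $\overline{\mathcal M}$ is a function of the student alone.

This function is locally constant on $\Omega$, because admissibility is an open condition and relative gains are continuous. At $\sigma\theta^*$ it is the perfect matching that pairs each student neuron with the teacher neuron it copies. Different copies of $\theta^*$ thus lie in different path components of $\Omega$. Since $\zeta$ was arbitrary, the proposition follows. (q.e.d.)

\subsection{The loss of higher-order permutation points}

{\bf Proposition 4.} For a random teacher and fixed $K$, $L_K\to K\Delta(\alpha)$.

{\bf Proof.} Lemma 1 gives the upper bound. For the lower bound, take a student with $n-K$ neurons and $L\le K$, and add $K$ neurons with $c_i=0$.

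If $\alpha<1$, the span of the $v_j$ contains $K$ orthonormal vectors that are orthogonal to the $n-K$ original input vectors. Each satisfies \eqref{eq:blind}, so \eqref{eq:bessel} gives $|E_k|^2\ge K-o(1)$ for all $k\ge2$.

If $\alpha>1$, take an admissible $\mathcal M$. The added neurons have $D_{ij}\ge1$ and are unmatched. Lemma 3(i) and \eqref{eq:core} give $|E_k|\ge\sqrt K-\zeta$ for all $k\in\mathcal K$. Sum over $\mathcal K$ and let $\zeta\to0$. (q.e.d.)

\section{Discussion}

Theorem 1 describes how the $n!$ equivalent minima become connected as the loss level rises. In a wide layer they remain separate until the level at which a neuron can be removed, and then they all join at once, up to $o(1)$. Neither collective motion nor diverging output weights lower this level. In a narrow layer they first join into an even and an odd valley, at about $31\%$ of that level. The paths that achieve this stay below $L_1$, so they meet no permutation point.

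The theorem also gives a mechanism for the decrease of the barrier with width that was observed in \cite{Brea19}. Once $n\gg d^{k-1}$, the rest of the layer can supply degree $k$ of a missing neuron at negligible cost. The dependence on parity disappears at the first of these steps, because the ring exchange gains only in degree two.

Several cases remain open. Theorem 1 assumes one hidden layer without biases, Gaussian inputs and equal teacher output weights. It excludes the transition widths, among them $n$ proportional to $d$. Lemma 3(ii) does not cover degree three, so for activations such as $\tanh$, Theorem 2 determines the barrier only for odd permutations. Finally, we determine the height of the pass and do not claim that the infimum is attained at a critical point.

\appendix

\section{Proof of Lemma 1}

Let $P(z)=\sum_{k<\alpha+1}\mu_kh_k(z)=b_0+\sum_mb_{m+1}z^{m+1}$. Here $m$ ranges over $0$ and the odd integers below $\alpha$; let $\bar m<\alpha$ be the largest. For these $m$, the Hermite coefficient $s_m$ of the step function $\one\{z>0\}$ is nonzero.

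Write $v_j=\xi_j/|\xi_j|$ with independent standard Gaussian vectors $\xi_j$, and condition on $v_1,\dots,v_K$. With $N=n-K$, define for $j>K$
\[
\delta_j=\frac1N\sum_{r\le K}\sum_m\frac{b_{m+1}d^{m/2}}{s_m}\,h_m(\xi_j\cdot v_r)\,v_r .
\]
For $t\in[0,1]$, the path has $a_r=1-t$ and $w_r=v_r$ for $r\le K$, and
\[
a_j=1+t\sqrt{2\pi}\,Kb_0/N,\qquad w_j=v_j+t\delta_j\qquad(j>K).
\]
Put $\omega=d^{\bar m/2}/N$ and $Y_j=\delta_j\cdot x$. For every $p$, the moments $\E|\delta_j|^p$ and $\E|Y_j|^p$ are at most $C_p\omega^p$. Moreover, $N\omega^2=d^{\bar m-\alpha+o(1)}$. The change in the output of the neurons $j>K$ has three parts.

\emph{Linear part.} This is $t\sum_j\one\{v_j\cdot x>0\}Y_j$. By Mehler's formula,
\[
\E_\xi\,\one\{\xi\cdot x>0\}\,h_m(\xi\cdot v_r)=s_m\,(v_r\cdot x/|x|)^m .
\]
The mean of the sum over the $\xi_j$ is therefore $\sum_{r,m}b_{m+1}(v_r\cdot x)^{m+1}(\sqrt d/|x|)^m$. This differs from $\sum_r(P(v_r\cdot x)-b_0)$ by $o(1)$ in $L^2(x)$. The variance, integrated over $x$, is $O(N\omega^2)=o(1)$.

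\emph{Remainder.} By \eqref{eq:taylor}, it is bounded for all $t$ by $\sum_jZ_j$, where $Z_j=|Y_j|\,\one\{|v_j\cdot x|\le|Y_j|\}$. The integrated variance of this sum is again $O(N\omega^2)$. For the mean, take $y=\omega d^{\beta}$ with $\beta>0$. Since $\Pr_\xi(|v_j\cdot x|\le y)\le Cy\sqrt d/|x|$,
\[
\E_\xi Z_j\le Cy^2\sqrt d/|x|+y^{1-p}\,\E_\xi|Y_j|^p .
\]
So the $L^2(x)$ norm of $N\E_\xi Z_j$ is at most
\[
CN\omega^2d^{2\beta}+C_p\,d^{\bar m/2-\beta(p-1)} .
\]
This tends to zero if we choose first $\beta$ small and then $p$ large.

\emph{Output weights.} Their change adds $t\sqrt{2\pi}\,Kb_0\,N^{-1}\sum_jg((v_j+t\delta_j)\cdot x)$. By \eqref{eq:avg} and $N^{-1}\sum_j|\delta_j|=o(1)$, this is $tKb_0+o(1)$.

By Markov's inequality, with probability tending to one and uniformly in $t$, the student differs from the teacher by
\[
-t\sum_{r\le K}(g-P)(v_r\cdot x)+o(1)\quad\text{in }L^2(x).
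\]
The $K$ functions in the sum have squared norm $\Delta(\alpha)$ and inner products $O(\varepsilon)$. The loss is thus $t^2K\Delta(\alpha)+o(1)$. (q.e.d.)

\section{Proof of Lemma 2}

Let $\mathcal L$ be the left side divided by $\Delta_0$, and let $\kappa=\lambda_2/\Delta_0=1/(\pi-2)$.

Suppose first that some $c_i\le0$. Choose a unit vector $\nu$ in the span of the $e_j$ that is orthogonal to the other $n-1$ vectors $u_l$. The error of degree two, evaluated at $\nu\otimes\nu$, is at most $-1$. Hence $\mathcal L\ge\kappa>\varrho$. From now on all $c_i$ are positive.

Expanding the squares gives
\[
\mathcal L=n-2\sum_{i,j}c_i\,\psi\big((u_i\cdot e_j)^2\big)+\sum_ic_i^2+\sum_{i\ne l}c_ic_l\,\psi\big((u_i\cdot u_l)^2\big).
\]
The function $\psi$ is superadditive and satisfies $\psi(y)\ge\kappa y$. Let $r_i$ be the squared distance of $u_i$ from the span of the $e_j$. Then
\[
\sum_j\psi\big((u_i\cdot e_j)^2\big)\le\psi(1-z_i)+\psi(z_i-r_i)\le S(z_i)-\kappa r_i ,
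\]
and so
\begin{equation}\label{eq:three}
\mathcal L\ge\sum_i\big(1-S(z_i)^2\big)+\sum_i\big(c_i-S(z_i)\big)^2+\kappa\Big[2\sum_ic_ir_i+\sum_{i\ne l}c_ic_l(u_i\cdot u_l)^2\Big].
\end{equation}
By \eqref{eq:S}, the first sum is at least $2\varrho(1-\sum_iz_i^2)$. If all $z_i\le\frac12$, this is at least $\varrho$, and we are done.

Otherwise, say $z_1=(1+t)/2$ with $0<t\le1$. Then $\sum_iz_i^2\le(1+t^2)/2$, so the first sum is at least $\varrho(1-t^2)$. We show that the other terms supply $\varrho t^2$. We have
\[
\sum_i(u_i\cdot e_1)^2\le(1-z_1)+\sum_{i\ne1}z_i=1-t .
\]
The square matrix $W=(u_i\cdot e_j)$ therefore satisfies $\lambda_{\min}(WW^\top)\le1-t$. The Gram matrix of the $u_i$ is $WW^\top$ plus a positive semidefinite matrix of trace $r=\sum_ir_i$. It has unit diagonal and an eigenvalue at most $1-t+r$. Consequently,
\[
\sum_{i\ne l}(u_i\cdot u_l)^2\ge\max(t-r,0)^2\ge t^2-2r .
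\]
Let $c=\min(S_*,c_1,\dots,c_n)\le1$. The bracket in \eqref{eq:three} is at least $c^2t^2$, and the second sum is at least $(S_*-c)^2$. Together these terms contribute at least
\[
t^2\big((S_*-c)^2+\kappa c^2\big)\ge\frac{\kappa S_*^2}{1+\kappa}\,t^2=\frac{S_*^2}{\pi-1}\,t^2\ge0.39\,t^2\ge\varrho t^2 .
\]
(q.e.d.)

\section{Proof of Lemma 3}

(i) If a unit vector $\nu$ is orthogonal to all rows with $c_i\ne0$, then $|E(\nu)|^2=\sum_jb_j^2\nu_j^2\ge1$. Apply \eqref{eq:bessel} to $K$ orthonormal vectors of this kind.

(ii) Identify a homogeneous polynomial $F$ of degree $r$ with the symmetric tensor for which $F(w)=\langle F,w\ot r\rangle$. In orthonormal coordinates, distinct monomials are orthogonal, and the monomial with exponents $r_1,r_2,\dots$ has squared norm $r_1!\,r_2!\cdots/r!$. If a cubic $F$ vanishes at all rows of $W$, then
\[
|E(F)|^2=\sum_lb_l^2F(e_l)^2\ge\sum_lF(e_l)^2 ,
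\]
because the tensors $e_l\ot{(k-3)}$ are orthonormal for $k\ge4$. Call $\sum_lF(e_l)^2/|F|^2$ the \emph{score} of $F$. By \eqref{eq:bessel}, it suffices to find orthogonal cubics that vanish at all rows and have total score at least $1$.

Say the relative gain at $(i,1)$ equals $\frac12$. Let $\nu$ be the $i$th column of $W^{-1}$, scaled to unit length. Write $\nu=ce_1+su$, where $u\perp e_1$ is a unit vector and $c^2+s^2=1$. Use the coordinates $X=e_1\cdot w$ and $Y=u\cdot w$. The form $cX+sY$ vanishes at every row other than $w_i$. The condition on the relative gain says that $cX-sY$ vanishes at $w_i$. So
\[
q=c^2X^2-s^2Y^2
\]
vanishes at all rows.

Let $V$ be the orthogonal complement of $e_1$ and $u$. Choose a unit vector $y\in V$ such that the projection of $w_i$ onto $V$ is a multiple of $y$; if $V=\{0\}$, put $y=0$. Let $Z$ run through an orthonormal basis of the linear forms on $V$. Let $Q$ run through an orthonormal basis of the quadratic forms on $V$ that vanish at $y$. The cubics
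\[
qX,\qquad qY,\qquad qZ,\qquad(cX+sY)\,Q
\]
vanish at all rows and are mutually orthogonal. Their squared norms are $c^4+s^4/3$, $s^4+c^4/3$, $(c^4+s^4)/3$ and $1/3$, respectively.

For $l\ne1$ put $p_l=(u\cdot e_l)^2$. These numbers sum to $1$, and the projection of $e_l$ onto $V$ has squared length $1-p_l$. Set
\[
\chi=\frac{s^4}{c^4+s^4},\qquad P_1=\sum_lp_l^3,\qquad P_2=3\sum_lp_l^2(1-p_l),\qquad P_3=1-P_1-P_2 .
\]
Here $P_r$ is the probability that three independent draws from $(p_l)$ give $r$ distinct values. The cubic $qX$ has score $c^4/(c^4+s^4/3)\ge1-\chi$. The cubic $qY$ has score $s^4P_1/(s^4+c^4/3)\ge\chi P_1$. The cubics $qZ$ have total score $\chi P_2$. The last family has total score
\[
\Gamma=3s^2\sum_lp_l\big((1-p_l)^2-y_l^4\big).
\]
It remains to show that $\Gamma\ge\chi P_3$. We have $\sum_lp_l(1-p_l)^2=P_2/3+P_3$. Since $y_l^2\le1-p_l$ and $\sum_ly_l^2\le1$,
\[
\sum_lp_ly_l^4\le\max_lp_l(1-p_l)\le\sum_{l<l'}p_lp_{l'}=\frac{P_2}3+\frac{P_3}2 .
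\]
Thus $\Gamma\ge\frac32s^2P_3$. Finally, $\frac32s^2\ge\chi$, because $3(c^4+s^4)-2s^2=6s^4-8s^2+3>0$. The total score is at least $1-\chi+\chi(P_1+P_2+P_3)=1$. (q.e.d.)

\section{Proof of Lemma 4}

Throughout, $C$ denotes constants that depend only on $C_0$, and $T_r=\sum_je_j\ot r$.

\emph{Removing the negative weights.} Let $m$ be the number of indices with $c_i\le0$. Inside the span of the $e_j$, the vectors orthogonal to all $U_i$ with $c_i>0$ form a space of dimension at least $m$. On this space the error of order two is at most $-I$ as a quadratic form. Hence $m\le C_0^2$.

Let $Q$ be the projection onto the orthogonal complement of the $U_i$ with $c_i\le0$, and write $Q_{jl}=e_j\cdot Qe_l$. Since $I-Q$ has rank at most $m$,
\begin{equation}\label{eq:Q}
\sum_j|(I-Q)e_j|^2=\sum_j(1-Q_{jj})\le m,\qquad\sum_{j\ne l}Q_{jl}^2\le m .
\end{equation}
Applying $Q$ to one tensor factor at a time gives $|T_r-Q\ot rT_r|\le r\sqrt m$. Write $QU_i=b_i\hat U_i$ with $0\le b_i\le1$ and $|\hat U_i|=1$. All the numbers $c_ib_i^r$ are nonnegative, and
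\[
\Big|\sum_ic_ib_i^r\,\hat U_i\ot r-T_r\Big|^2\le C\qquad(r=2,4).
\]

\emph{The projected vectors are close to the axes.} Expand this square and drop the nonnegative cross terms between different $i$. With $s_{ir}=\sum_j(\hat U_i\cdot e_j)^r\in[0,1]$, we get
\[
\sum_i\big(1-2c_ib_i^rs_{ir}+(c_ib_i^r)^2\big)\le C .
\]
Each summand is at least $(1-c_ib_i^r)^2$, and also at least $1-s_{ir}^2\ge1-s_{ir}$. Let $j(i)$ maximize $(\hat U_i\cdot e_j)^2$, and call the maximum $1-z_i$. Then $s_{i4}\le1-z_i$, so
\begin{equation}\label{eq:amp}
\sum_i(1-c_ib_i^r)^2\le C\quad(r=2,4),\qquad\sum_iz_i\le C .
\end{equation}
In particular $0\le c_ib_i^3\le c_ib_i^2\le C$.

\emph{Undoing the projection.} Contract the original error of order four with $(Qe_j)\ot3$. This gives the vectors
\[
Y_j=\sum_ic_ib_i^3\,(\hat U_i\cdot e_j)^3\,U_i-\sum_lQ_{jl}^3\,e_l ,
\]
and $\sum_j|Y_j|^2\le C_0^2$ by \eqref{eq:bessel}, since $\|Q\|\le1$. Summed over all $j$, the terms with $j(i)\ne j$ have total length at most $C\sum_iz_i\le C$. By \eqref{eq:Q}, $\sum_j|\sum_lQ_{jl}^3e_l-e_j|\le4m$. It follows that
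\[
\sum_j\operatorname{dist}\big(e_j,\operatorname{span}\{U_i:j(i)=j\}\big)^2\le C .
\]
So at most $C$ indices $j$ are missed by the map $i\mapsto j(i)$. There are $n$ indices of each kind, so all but $2C$ indices $i$ are the only preimage of their $j(i)$. Summing over these solitary indices gives
\[
\sum_i\big(1-(U_i\cdot e_{j(i)})^2\big)\le C .
\]

It remains to control their weights. We have
\[
1-b_i^2=|(I-Q)U_i|^2\le2|(I-Q)e_{j(i)}|^2+2\operatorname{dist}(U_i,\pm e_{j(i)})^2 ,
\]
and the right side has sum at most $C$ over the solitary indices. All but $C$ of them thus have $b_i^2\ge\frac12$. For these,
\[
|c_i-1|\le2\,|c_ib_i^2-1|+2\,(1-b_i^2),
\]
and \eqref{eq:amp} gives $\sum_i(c_i-1)^2\le C$. Put $\tau(i)=j(i)$ for these indices and extend $\tau$ to a permutation. The remaining indices number at most $C$, and each contributes at most $1$. (q.e.d.)

\end{document}
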